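\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for First-Order Methods in\\ Wasserstein Distributionally Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust Markov decision processes guard against errors in the distribution of the transition kernel. For Wasserstein ambiguity sets, Grand-Cl\'ement and Kroer gave a first-order method whose duality gap is $O(T^{-2/3})$ after $T$ iterations. Their proof extends an earlier analysis of primal-dual steps on a changing sequence of games, which splits the gap into five error terms. We give a short, self-contained proof for the same algorithm, step sizes and output. Convexity of the gap lets us treat each epoch as a static game, and one scalar recursion links the epochs. Our bound has explicit constants and removes a dimension-dependent factor. With $N$ sampled kernels, $S$ states and $A$ actions, it lowers the complexity bound of the method from $NA^{2.5}S^{3.5}\epsilon^{-1.5}$ to $NA^{1.75}S^{2.75}\epsilon^{-1.5}$, up to logarithmic factors.
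\end{abstract}

\section{Introduction}
The transition probabilities of a \emph{Markov Decision Process} (MDP) are usually estimated from data, and a policy fitted to the estimate may perform badly on the true system. A \emph{Distributionally Robust MDP} (DR-MDP) therefore evaluates each policy under the least favorable distribution of kernels in an \emph{ambiguity set} \citep{XM}. A natural such set is a Wasserstein ball around $N$ observed kernels \citep{Yang}.

Value Iteration (VI) for this model solves one saddle-point problem per state at every step. \citet{GKb} replace these exact solves by \emph{epochs} of cheap primal-dual iterations, and they output a weighted average of all iterates. Their main theorem bounds the duality gap of this average after $T$ iterations by
\begin{equation}\label{eq:original}
O\left(\frac{\sqrt S}{\sqrt N}\,R_XR_Y\left(\frac{\Theta_X}{\tau}+\frac{\Theta_Y}{\sigma}\right)\frac1{T^{2/3}}\right).
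\end{equation}
Here $\tau,\sigma$ are step sizes, and $R_X,R_Y,\Theta_X,\Theta_Y$ measure the sizes of the two strategy sets. The difficulty is that the gap is measured in the game defined by the optimal value vector, while the iterates come from other games, one per epoch. The purpose of this paper is to prove \eqref{eq:original} by a simpler argument.

\medskip\noindent\textbf{Our contributions}

\noindent\textit{A short proof.}
The output is a convex combination of the epoch averages, so its gap is at most the same combination of their gaps. Each of these is at most twice the usual error bound for approximate VI. No primal-dual inequality has to be carried from one epoch to the next, and consecutive payoff matrices are never compared. The full proof is in Appendix~\ref{app:main}. It includes the analysis of the primal-dual step and cites no convergence theorem.

\smallskip\noindent\textit{A sharper bound.}
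We obtain \eqref{eq:original} without the factor $\sqrt{S/N}\,R_XR_Y$, which is at least $\sqrt A$. We then derive the complexity theorem of \citet{GKb} for all six of their Wasserstein setups, improved by a factor $(AS)^{3/4}$ up to logarithms. This derivation accounts for the error in the proximal updates.

\medskip\noindent\textbf{Related works}

\noindent\textit{The existing proof.}
\citet{GKb} obtain \eqref{eq:original} by extending Theorem~3.1 of \citet{GKa} from one kernel to $N$ kernels. We know of no other proof. The proof of that theorem (their Appendix~C) chooses constants uniformly across epochs, bounds the gap by five error terms, and estimates each of them. It relies on approximate VI and on bounds for the change in the payoff matrices. We keep their idea that an epoch is an approximate Bellman update. We dispense with the five-term decomposition, the matrix bounds and the passage from one kernel to $N$.

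\smallskip\noindent\textit{Primal-dual methods and approximate VI.}
Our ingredients are standard, and the contribution is the way they are combined. The one-step inequality is due to \citet{CP}. We derive it from the proximal-point view of \citet{HY}, and we sum it with increasing weights as in \citet{GKG}. The error recursion for approximate VI is classical \citep{BT}; see \citet{Perolat} for zero-sum Markov games.

\smallskip\noindent\textit{Other algorithms.}
\citet{Yu} compute Wasserstein Bellman updates in time quasi-linear in $S$ and $A$. \citet{WS} apply primal-dual methods to a convex formulation of regularized $(s,a)$-rectangular robust MDPs. These works analyze other algorithms and do not give \eqref{eq:original}. In turn, our complexity bound concerns the method of \citet{GKb}, and we do not claim that it is the fastest one for DR-MDPs.

\medskip\noindent\textbf{Notation}
The simplex in $\R^n$ is $\Delta(n)$, and $\U=(\Delta(S))^A$. The Euclidean diameter of $\U$ is at most $\sqrt{2A}$. The metrics $d_1,d_2,d_\infty$ on $\U$ are those of the $\ell_1,\ell_2,\ell_\infty$ norms.

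\section{Distributionally Robust MDP}
We consider $S$ states, $A$ actions, costs $c_{sa}$, an initial distribution $p_0$ and a discount factor $\lambda\in(0,1)$. A policy is a vector $x\in\Pi=(\Delta(A))^S$. For each state $s$, an adversary picks a distribution $\mu_s$ on $\U$ from a set $\D_s$. At each visit to $s$, the transition probabilities are drawn from $\mu_s$. Writing $C(x,\mu)$ for the expected discounted cost and $\D=\prod_s\D_s$, the problem is
\begin{equation}\label{eq:drmdp}
\min_{x\in\Pi}\max_{\mu\in\D}C(x,\mu).
\end{equation}
The cost depends on each $\mu_s$ only through its mean.

\subsection{Wasserstein ambiguity sets}\label{sec:wass}
Let $\D_s$ be the type-$p$ Wasserstein ball of radius $\theta$, for a metric $d\in\{d_1,d_2,d_\infty\}$, around the empirical distribution of $\hat y_{1,s},\dots,\hat y_{N,s}\in\U$. The means of its members are exactly the averages $\frac1N\sum_iy_i$ of the tuples in the compact convex set
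\[
Y_s=\Big\{y\in\U^N\;\Big|\;\frac1N\sum_{i=1}^Nd(y_i,\hat y_{i,s})^p\le\theta^p\Big\}.
\]
For $p=\infty$ the constraint is $\max_id(y_i,\hat y_{i,s})\le\theta$. Indeed, the empirical distribution of such a tuple lies in $\D_s$. Conversely, given an optimal coupling, take $y_i$ to be the conditional mean given sample $i$ and apply Jensen's inequality.

\paragraph{Bellman equation.}
Let $X=\Delta(A)$. A vector $v\in\R^S$ defines at each state a game on $X\times Y_s$, with payoff
\[
L_{s,v}(x,y)=\sum_{a=1}^Ax_a\Big(c_{sa}+\frac\lambda N\sum_{i=1}^Ny_{i,a}^\top v\Big).
\]
The Bellman operator is $F(v)_s=\min_{x\in X}\max_{y\in Y_s}L_{s,v}(x,y)$. Since $x$ and all $y_{i,a}$ are probability vectors,
\begin{equation}\label{eq:lip}
|L_{s,v}(x,y)-L_{s,v'}(x,y)|\le\lambda\|v-v'\|_\infty.
\end{equation}
Hence $F$ is a $\lambda$-contraction for $\|\cdot\|_\infty$. Its fixed point $v^*$ is the optimal value vector of \eqref{eq:drmdp}.

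\paragraph{Duality gap.}
For $z=(x_s,y_s)_s\in\prod_s(X\times Y_s)$, define
\[
G_v(z)=\max_s\Big\{\max_{y'\in Y_s}L_{s,v}(x_s,y')-\min_{x'\in X}L_{s,v}(x',y_s)\Big\}.
\]
The duality gap in \eqref{eq:original} is $G_{v^*}$.

It controls suboptimality in \eqref{eq:drmdp} as follows. If $G_{v^*}(z)\le\xi$, then $L_{s,v^*}(x_s,y')\le v_s^*+\xi$ and $L_{s,v^*}(x',y_s)\ge v^*_s-\xi$ for all $s,x',y'$. Let $\mu_s$ be the empirical distribution of the tuple $y_s$. Summing these inequalities along trajectories with weights $\lambda^t$ gives
\[
\max_{\mu'\in\D}C(x,\mu')\le p_0^\top v^*+\frac{\xi}{1-\lambda},\qquad
\min_{x'\in\Pi}C(x',\mu)\ge p_0^\top v^*-\frac{\xi}{1-\lambda}.
\]
Thus $x$ and $\mu$ are $\epsilon$-optimal once $G_{v^*}(z)\le(1-\lambda)\epsilon/2$.

\section{The First-Order Method and its Duality Gap}

\paragraph{Proximal setup.}
Let $\psi_X,\psi_Y$ be differentiable and $1$-strongly convex for norms $\|\cdot\|_X,\|\cdot\|_Y\ge\|\cdot\|_2$. This covers the two norms, $\ell_2$ and $\ell_1$, considered by \citet{GKb}. The Bregman divergence of $\psi_X$ is
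\[
D_X(x',x)=\psi_X(x')-\psi_X(x)-\langle\nabla\psi_X(x),x'-x\rangle.
\]
Set $\Theta_X=\max_{X\times X}D_X$ and $R_X=\max_X\|\cdot\|_X$. Define $D_Y,\Theta_Y,R_Y$ likewise, with the maxima also taken over $s$.

\paragraph{Primal-dual update.}
Fix $s$ and $v$. Then $L_{s,v}(x,y)=\langle c_s,x\rangle+\langle Kx,y\rangle$, where $(Kx)_{i,a}=\frac\lambda Nx_av$. The step of \citet{CP} maps $(x,y)$ to
\begin{align}
x^+&\in\argmin_{x'\in X}\ \langle c_s+K^\top y,x'\rangle+\tau^{-1}D_X(x',x),\label{eq:xstep}\\
y^+&\in\argmax_{y'\in Y_s}\ \langle K(2x^+-x),y'\rangle-\sigma^{-1}D_Y(y',y).\label{eq:ystep}
\end{align}

\paragraph{Algorithm.}
Split $\{1,\dots,T\}$ into consecutive epochs $I_1,\dots,I_k$ of lengths $n_\ell=\ell^2$. To cover every $T$, we allow a shorter last epoch, $1\le n_k\le k^2$. Algorithm~\ref{alg} is Algorithm~1 of \citet{GKb}.\footnote{Their pseudocode has misprints in the epoch offsets and in the sign of the $y$-gradient. We take the epochs from their description in words, and the sign from the proximal problem in their Section~4.} If $v^\ell=0$, the inverse step sizes vanish. The update then picks a cheapest action and may leave $y$ unchanged.

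\begin{algorithm}[h]
\caption{First-order method of \citet{GKb}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $v^1\in\R^S$ and $z^0\in\prod_s(X\times Y_s)$.
\FOR{$\ell=1,\dots,k$}
\STATE $\tau_\ell^{-1}=\sqrt A\,\lambda\|v^\ell\|_2$ and $\sigma_\ell^{-1}=\lambda\|v^\ell\|_2/(N\sqrt A)$
\FOR{$t\in I_\ell$ and each state $s$}
\STATE Obtain $z_s^t$ from $z_s^{t-1}$ by \eqref{eq:xstep}--\eqref{eq:ystep}, using $v^\ell,\tau_\ell,\sigma_\ell$.
\ENDFOR
\STATE $\tilde z^\ell=W_\ell^{-1}\sum_{t\in I_\ell}tz^t$, where $W_\ell=\sum_{t\in I_\ell}t$
\STATE $v_s^{\ell+1}=L_{s,v^\ell}(\tilde z_s^\ell)$ for each state $s$
\ENDFOR
\STATE \textbf{Output} $\bar z^T=W^{-1}\sum_{t=1}^Ttz^t$, where $W=\sum_{t=1}^Tt$.
\end{algorithmic}
\end{algorithm}

Let $V=\max\{\|v^1\|_\infty,\|c\|_\infty/(1-\lambda)\}$. Then $\|v^*\|_\infty\le V$, and $\|v^\ell\|_\infty\le V$ by induction. As the step sizes vary with the epoch, the bracket in \eqref{eq:original} stands for the uniform bound
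\[
\Omega=\sup_{\ell\ge1}\Omega_\ell<\infty,\qquad\text{where}\quad\Omega_\ell=\frac{\Theta_X}{\tau_\ell}+\frac{\Theta_Y}{\sigma_\ell},
\]
and the supremum is taken along the run that is never stopped. We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Let $\Lambda=(1+\lambda)/(1-\lambda)^3$. For every $T\ge1$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
G_{v^*}(\bar z^T)\le\frac{4\Lambda}T\Big(4\sum_{\ell=1}^k\Omega_\ell+\lambda\|v^1-v^*\|_\infty\Big)
\le\frac{32\Lambda\Omega}{T^{2/3}}+\frac{4\Lambda\lambda\|v^1-v^*\|_\infty}T.
\end{equation}
In particular \eqref{eq:original} holds. If there are at least two actions, it holds with a constant that depends only on $\lambda$:
\begin{equation}\label{eq:clean}
G_{v^*}(\bar z^T)\le\frac{40\Lambda\Omega}{T^{2/3}}\le40\Lambda\,\frac{\sqrt S}{\sqrt N}\,R_XR_Y\,\frac{\Omega}{T^{2/3}}.
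\end{equation}
\end{theorem}

The exponent has a simple explanation. The average of epoch $\ell$ has a gap of order $1/\ell^2$, and its weight in the output is $O(\ell^2/T)$. So each epoch contributes $O(1/T)$, and there are $O(T^{1/3})$ epochs.

\begin{remark}[Warm starts and epoch lengths]
The proof never uses that an epoch starts where the previous one ended. The theorem therefore remains true if each epoch starts from an arbitrary feasible point. For epochs of length $\ell^q$ with $q\in\mathbb N$, replace the squares in the last step of the proof by $q$-th powers. Then $k=O(T^{1/(q+1)})$, and the rate is $O(\Omega T^{-q/(q+1)})$.
\end{remark}

\section{Complexity for Wasserstein balls}
We now count arithmetic operations in the Euclidean setup, where $\psi_X$ and $\psi_Y$ equal $\frac12\|\cdot\|_2^2$. Theorem~\ref{th:main} does not depend on this section. We assume $S\ge2$, and hidden constants depend only on $\lambda$ and $V$. The six setups of \citet{GKb} are
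\[
(d,p)\in\{(d_2,2),\,(d_2,\infty),\,(d_1,1),\,(d_1,\infty),\,(d_\infty,1),\,(d_\infty,\infty)\}.
\]
We put $m=1$ for $d_1$ and $d_2$, and $m=2$ for $d_\infty$.

\paragraph{Update for the $x$ player.}
Step \eqref{eq:xstep} is a projection onto $\Delta(A)$. It takes $O(A\log(2A))$ operations by sorting, as in the first step of Appendix~\ref{app:prox}.

\paragraph{Update for the $y$ player.}
For $v\ne0$, step \eqref{eq:ystep} minimizes over $Y_s$ the function
\[
f(y')=\frac1{2N}\sum_{i=1}^N\|y_i'-w_i\|_2^2,\qquad w=y+\sigma K(2x^+-x).
\]
We have $\|w_i-y_i\|_2=\sqrt A\,\|2x^+-x\|_2\le3\sqrt A$, and therefore
\begin{equation}\label{eq:range}
\tfrac12\|q-w_i\|_2^2\le\tfrac12(3+\sqrt2)^2A\le10A\qquad\text{for all }q\in\U.
\end{equation}
Following \citet{GKb}, we dualize the Wasserstein constraint and bisect on its multiplier. We add a final interpolation, which makes the result exactly feasible. The details are in Appendix~\ref{app:prox}.

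\begin{proposition}\label{prop:prox}
In each of the six setups, for $\eta\in(0,1/2]$, a point $y^+\in Y_s$ with $f(y^+)\le\min_{Y_s}f+\eta$ can be found in $O(NAS\log(S)\log^m(A/\eta))$ operations.
\end{proposition}

\begin{theorem}\label{th:complexity}
Let $\epsilon\in(0,1/2]$. In each of the six setups, Algorithm~\ref{alg}, with a suitable $T$ and with $y$-updates of accuracy $\eta=T^{-2}$, returns an $\epsilon$-optimal solution of \eqref{eq:drmdp} in
\[
O\big(NA^{1.75}S^{2.75}\log(S)\log^m(AS/\epsilon)\,\epsilon^{-1.5}\big)
\]
arithmetic operations.
\end{theorem}

\begin{proof}
Since $\Theta_X\le1$ and $\Theta_Y\le NA$, we have $\Omega_\ell\le2\sqrt A\,\lambda\|v^\ell\|_2\le\bar\Omega$, where $\bar\Omega=2V\sqrt{AS}$.

Consider an inexact update $y^+$ and any $y'\in Y_s$. Comparing $y^+$ with the feasible point $y^+ + (y'-y^+)/T$ gives
\[
-T^{-2}\le T^{-1}\langle\nabla f(y^+),y'-y^+\rangle+AT^{-2},
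\]
so $\langle\nabla f(y^+),y'-y^+\rangle\ge-2A/T$. Multiply by $N/\sigma_\ell=\lambda\|v^\ell\|_2/\sqrt A$. This shows that the optimality condition \eqref{eq:opty} of Appendix~\ref{app:main} holds up to an error $\bar\Omega/T$. The same error is added to \eqref{eq:onestep}, and hence to its weighted average \eqref{eq:epoch}, which becomes
\[
G_{v^\ell}(\tilde z^\ell)\le4\bar\Omega/n_\ell+\bar\Omega/T\le5\bar\Omega/n_\ell.
\]
The remaining steps of that proof use the primal-dual updates only through \eqref{eq:epoch}. So \eqref{eq:main} holds with $5\bar\Omega/4$ in place of $\Omega_\ell$ and $\Omega$, and $G_{v^*}(\bar z^T)=O(\sqrt{AS}\,T^{-2/3})$.

By Section~\ref{sec:wass}, some $T\ge2$ with $T=O((AS)^{0.75}\epsilon^{-1.5})$ suffices. Each iteration updates $S$ states, at a total cost of $O(NAS^2\log(S)\log^m(AT))$ by Proposition~\ref{prop:prox}. Multiplying by $T$ proves the claim.
\end{proof}

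Since $\log^m(AS/\epsilon)=O((AS)^{0.75}\log^m(\epsilon^{-1}))$, this implies the bound
\[
O\big(NA^{2.5}S^{3.5}\log(S)\log^m(\epsilon^{-1})\,\epsilon^{-1.5}\big)
\]
of \citet{GKb}, who have $m=3$ for $d_\infty$.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The argument has three steps:
\begin{itemize}
\item we bound the gap of each epoch average in its own game;
\item we transfer this bound to the game at $v^*$;
\item we average over the epochs.
\end{itemize}

\paragraph{One epoch.}
We claim that
\begin{equation}\label{eq:epoch}
G_{v^\ell}(\tilde z^\ell)\le\delta_\ell,\qquad\text{where }\delta_\ell=4\Omega_\ell/n_\ell.
\end{equation}
Fix $s$ and $\ell$, and drop these indices from $L,\tau,\sigma$ and the iterates. The function $\psi(x,y)=\psi_X(x)/\tau+\psi_Y(y)/\sigma-\langle Kx,y\rangle$ has Bregman divergence
\[
D(z',z)=D_X(x',x)/\tau+D_Y(y',y)/\sigma-\langle K(x'-x),y'-y\rangle.
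\]
We have $\|Kx\|_2^2=\lambda^2\|v^\ell\|_2^2\|x\|_2^2/N=\tau^{-1}\sigma^{-1}\|x\|_2^2$. So the last term of $D$ is at most $\frac1{2\tau}\|x'-x\|_2^2+\frac1{2\sigma}\|y'-y\|_2^2$ in absolute value. By strong convexity, this is at most the sum of the first two terms. Hence $0\le D\le2\Omega_\ell$.

For any $z'=(x',y')\in X\times Y_s$, the optimality conditions of \eqref{eq:xstep}--\eqref{eq:ystep} are
\begin{align}
\big\langle c_s+K^\top y+\tau^{-1}(\nabla\psi_X(x^+)-\nabla\psi_X(x)),\,x'-x^+\big\rangle&\ge0,\notag\\
\big\langle-K(2x^+-x)+\sigma^{-1}(\nabla\psi_Y(y^+)-\nabla\psi_Y(y)),\,y'-y^+\big\rangle&\ge0.\label{eq:opty}
\end{align}
Adding them and rearranging gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
L(x^+,y')-L(x',y^+)&\le\langle\nabla\psi(z^+)-\nabla\psi(z),z'-z^+\rangle\\
&=D(z',z)-D(z',z^+)-D(z^+,z).
\end{aligned}
\end{equation}
Write $I_\ell=\{t_0,\dots,t_1\}$ and $D_t=D(z',z^t)$. Drop the last term of \eqref{eq:onestep}, multiply by $t$ and sum. Since $L$ is affine in each argument,
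\[
W_\ell\big(L(\tilde x^\ell,y')-L(x',\tilde y^\ell)\big)
\le\sum_{t=t_0}^{t_1}t(D_{t-1}-D_t)
\le t_0D_{t_0-1}+\sum_{t=t_0}^{t_1-1}D_t\le2\Omega_\ell t_1.
\]
As $W_\ell\ge n_\ell t_1/2$, maximizing over $z'$ and $s$ proves \eqref{eq:epoch}.

\paragraph{From $v^\ell$ to $v^*$.}
Define
\[
u_0=\|v^1-v^*\|_\infty,\qquad u_\ell=\lambda u_{\ell-1}+\delta_\ell.
\]
Both $v_s^{\ell+1}$ and $F(v^\ell)_s$ lie between $\min_{x'}L_{s,v^\ell}(x',\tilde y_s^\ell)$ and $\max_{y'}L_{s,v^\ell}(\tilde x_s^\ell,y')$. By \eqref{eq:epoch}, they differ by at most $\delta_\ell$. Since $F$ is a $\lambda$-contraction, induction gives $\|v^{\ell+1}-v^*\|_\infty\le u_\ell$. Applying \eqref{eq:lip} to both terms of the gap, we get
\begin{equation}\label{eq:transfer}
G_{v^*}(\tilde z^\ell)\le G_{v^\ell}(\tilde z^\ell)+2\lambda\|v^\ell-v^*\|_\infty\le\delta_\ell+2\lambda u_{\ell-1}\le2u_\ell.
\end{equation}

\paragraph{Averaging the epochs.}
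The function $G_{v^*}$ is a maximum of affine functions, so it is convex. Also $\bar z^T=\sum_\ell(W_\ell/W)\tilde z^\ell$, with $W_\ell\le n_\ell T$ and $W\ge T^2/2$. Using \eqref{eq:transfer} and then unrolling the recursion,
\[
G_{v^*}(\bar z^T)\le\frac4T\sum_{\ell=1}^kn_\ell u_\ell
=\frac4T\Big(u_0\sum_{\ell=1}^kn_\ell\lambda^\ell+4\sum_{j=1}^k\Omega_j\sum_{\ell=j}^k\frac{n_\ell}{n_j}\lambda^{\ell-j}\Big).
\]
For $j\le\ell\le k$ we have $n_\ell\le\ell^2$ and $n_\ell/n_j\le(\ell/j)^2\le(\ell-j+1)^2$. Since $\sum_{r\ge1}r^2\lambda^{r-1}=\Lambda$, the first inequality of \eqref{eq:main} follows. The second follows from $k\le2T^{1/3}$, which holds because $T\ge1+\sum_{\ell<k}\ell^2\ge k^3/8$.

Finally, we compare with \eqref{eq:original}. Each point of $\Delta(S)$ has Euclidean norm at least $1/\sqrt S$, so $R_Y\ge\sqrt{NA/S}$. Together with $R_X\ge1$, this gives $\sqrt{S/N}\,R_XR_Y\ge\sqrt A\ge1$. If $A\ge2$, two vertices of $X$ show that $\Theta_X\ge1$, so $\lambda\|v^\ell\|_\infty\le\Omega$ for all $\ell$. Along the unstopped run $\delta_\ell\to0$, hence $u_\ell\to0$ and $v^\ell\to v^*$. Thus $\lambda\|v^1-v^*\|_\infty\le2\Omega$, and \eqref{eq:main} gives \eqref{eq:clean}. \qed

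\section{Proof of Proposition~\ref{prop:prox}}\label{app:prox}
We omit the index $s$. If $\theta=0$, return $\hat y$. If $p=\infty$, the problem splits into $N$ problems. Each is the case $N=1$ of the finite-$p$ problem for the same metric, and the error in $f$ is the average of their errors. So assume $\theta>0$ and $p<\infty$, and set
\[
g(y)=\frac1{N\theta^p}\sum_{i=1}^Nd(y_i,\hat y_i)^p,\qquad f^*=\min\{f(y)\mid y\in\U^N,\ g(y)\le1\},\qquad B=10A.
\]
Both $f$ and $g$ are convex, and $0\le f\le B$ on $\U^N$ by \eqref{eq:range}.

\paragraph{Problems on one simplex.}
Let $b\in\R^S$, $\hat q\in\Delta(S)$, $\kappa\ge0$ and $p\in\{1,2\}$. Let $J_j\subseteq[0,1]$ be closed intervals with $\hat q_j\in J_j$. Consider
\begin{equation}\label{eq:simplex}
\min\Big\{\sum_{j=1}^S\Big(\tfrac12(q_j-b_j)^2+\kappa|q_j-\hat q_j|^p\Big)\;\Big|\;\sum_jq_j=1,\ q_j\in J_j\Big\}.
\end{equation}
We use the classical breakpoint search \citep{HKL}. With a multiplier $\alpha$ for the equality, the optimal coordinate $q_j(\alpha)$ is the projection onto $J_j$ of
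\[
\frac{b_j+\alpha+2\kappa\hat q_j}{1+2\kappa}\quad(p=2),\qquad
\operatorname{median}\{b_j+\alpha-\kappa,\ \hat q_j,\ b_j+\alpha+\kappa\}\quad(p=1).
\]
It is continuous, nondecreasing and piecewise affine in $\alpha$, with at most four breakpoints and with range $J_j$. Hence $\sum_jq_j(\alpha)=1$ has a solution. We find one by sorting the breakpoints and scanning them while updating the value and slope of the sum. This solves \eqref{eq:simplex} exactly in $O(S\log S)$ operations.

\paragraph{Minimizing the Lagrangian.}
Fix $\gamma\ge0$ and put $\kappa=\gamma/\theta^p$. The function $f+\gamma g$ is the average of the $N$ independent terms $\frac12\|y_i-w_i\|_2^2+\kappa d(y_i,\hat y_i)^p$. For $d_1$ and $d_2$, minimizing one term over $\U$ amounts to $A$ problems of the form \eqref{eq:simplex}. The same holds for $d_\infty$ when $\kappa=0$.

For $d_\infty$ and $\kappa>0$, the minimum of term $i$ equals the minimum over $r\ge0$ of the convex function
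\[
\phi(r)=\kappa r+\min\big\{\tfrac12\|y_i-w_i\|_2^2\;\big|\;y_i\in\U,\ \|y_i-\hat y_i\|_\infty\le r\big\}.
\]
Evaluating $\phi(r)$ takes $A$ problems of the form \eqref{eq:simplex}, and yields a point where term $i$ is at most $\phi(r)$. By \eqref{eq:range}, $\phi$ has a minimizer in $J=[0,B/\kappa]$, and $0\le\phi\le2B$ on $J$. Ternary search with $O(\log(1/\rho))$ evaluations gives a subinterval of length at most $\rho|J|$ containing a minimizer $r^*$. One end of $J$ is at distance at least $|J|/2$ from $r^*$. By convexity, the end of the subinterval on that side has value at most $\phi(r^*)+4\rho B$. We take $\rho=\eta/(8B)$ and keep the better end of the subinterval.

In all cases we have minimized $f+\gamma g$ over $\U^N$ to within $\eta/2$, in $O(NAS\log(S)\log^{m-1}(A/\eta))$ operations. Comparing the resulting $y\in\U^N$ with a constrained minimizer gives
\begin{equation}\label{eq:cert}
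f(y)+\gamma(g(y)-1)\le f^*+\eta/2.
\end{equation}

\paragraph{Bisection on the multiplier.}
If the point computed for $\gamma=0$ has $g\le1$, return it. Otherwise call this pair $(\gamma_0,y^{(0)})$, and set $(\gamma_1,y^{(1)})=(B,\hat y)$. The second pair also satisfies \eqref{eq:cert}, because $f(\hat y)\le B$ and $g(\hat y)=0$.

Repeatedly compute the point for $\gamma=(\gamma_0+\gamma_1)/2$, and replace one of the two pairs so as to keep $g(y^{(0)})>1\ge g(y^{(1)})$. After $O(\log(A/\eta))$ rounds, $\gamma_1-\gamma_0\le\eta/2$. As is usual in Lagrangian relaxation, we now mix the two points. Choose $\beta\in[0,1]$ with $(1-\beta)g(y^{(0)})+\beta g(y^{(1)})=1$, and return $y^+=(1-\beta)y^{(0)}+\beta y^{(1)}$. Convexity gives $g(y^+)\le1$. Averaging the two inequalities \eqref{eq:cert} with the same weights gives
\[
f(y^+)\le f^*+\eta/2+(\gamma_1-\gamma_0)\,\beta\,\big(1-g(y^{(1)})\big)\le f^*+\eta.
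\]
The total cost is $O(NAS\log(S)\log^m(A/\eta))$. \qed

\end{document}
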